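# Optimal matrix-vector complexity of quadratic root-difference minimization under elliptic annulus constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products are needed to minimize $x^TAx-\sqrt{x^TBx}$ globally over an elliptic annulus $\alpha\le x^TCx\le\beta$. Let $a$ and $b$ bound the two terms of the objective, and let $\kappa$ bound the condition number of $C$. One factorization-free randomized algorithm finds a feasible $\epsilon$-approximate solution with $O(\sqrt{a/\epsilon}\log n)$ products with $A$, $O(\sqrt{b/\epsilon}\log n)$ products with $B$, and $O(\sqrt{\kappa(a+b)/\epsilon}\log n)$ products with $C$. In polynomially large dimension, each count is optimal up to an absolute constant, even if the other two matrices are known. Yang and Xia recently stated a guarantee requiring $O(\epsilon^{-2})$ exact generalized eigenpairs and no recovery step. We give a counterexample to that guarantee and show that $O(\log(1/\epsilon))$ eigenpairs suffice with a closed-form recovery step.

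## 1 Introduction

The subject of this paper is the nonconvex problem

$$
{\rm (QR)}\qquad \min_{x\in\mathbb R^n}\ q(x)=x^TAx-\sqrt{x^TBx}\qquad{\rm s.t.}\quad x\in\mathcal W=\{x:\alpha\le x^TCx\le\beta\},
$$

with symmetric matrices $A$, $B\succeq0$, $C\succ0$ and scalars $0\le\alpha\le\beta$, $\beta>0$. Dividing $C$ and $\alpha$ by $\beta$, we take $\beta=1$. Our only assumption is that bounds on the data are available.

**Assumption 1.** We are given positive numbers $a,b,c_-,c_+$ with

$$
-aC\preceq A\preceq aC,\qquad B\preceq b^2C,\qquad c_-I\preceq C\preceq c_+I.
$$

The first two conditions say that $|x^TAx|\le a$ and $\sqrt{x^TBx}\le b$ on $\mathcal W$. We put $\kappa=c_+/c_-$. Multiple eigenvalues, singular $B$, $\alpha=0$ and $\alpha=\beta$ are all allowed.

For $B$ of rank one, (QR) is a trust region subproblem with a two-sided constraint. Yang and Xia [1] describe applications with general $B$, including generalized eigenvectors, penalized CDT subproblems and sums of Rayleigh quotients. They also review an exact conic reformulation.

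The main contribution of [1] is the iterative minimum generalized eigenpair (IMGE) algorithm. It is a Frank–Wolfe method, and each step computes an exact minimum eigenpair of a pencil $(A-\lambda B,C)$. Theorem 9 of [1] asserts that the $k$-th scaled eigenvector is an $O(1/\sqrt k)$-approximate solution. It assumes simple eigenvalues, $B\succ0$ and $\alpha>0$, and its constant is unbounded as $\alpha\lambda_{\min}(B,C)\to0$.

More is known for neighbouring problems. Hazan and Koren [2] solve the trust region subproblem by bisection with approximate eigenvectors. Jiang and Li [3] and Wang and Kılınç-Karzan [4] treat the generalized trust region subproblem. These methods use $\epsilon^{-1/2}\log n$ products, multiplied by condition numbers and at least one factor $\log(1/\epsilon)$. For a Euclidean ball, that last factor can be avoided by a convexification that relies on the nonquadratic term being linear [5, 6]. Bisection has also been used over joint numerical ranges [7].

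Separate counts for different parts of the data are known for generalized eigenproblems, up to polylogarithmic factors [8], and for sums of smooth convex functions, through gradient sliding [9]. We know of no earlier tight bound for (QR), either for the total number of products or for the individual matrices.

We obtain the following results.

1. We give an algorithm that returns a feasible point which is $\epsilon$-approximate with probability at least $1-\delta$ (Theorem 3). For $\epsilon\le\min\{a,b\}$ and $L=\log(2n/\delta)$, its numbers of products with $A$, $B$ and $C$ are
$$
N_A=O\Big(\sqrt{\tfrac a\epsilon}\,L\Big),\qquad N_B=O\Big(\sqrt{\tfrac b\epsilon}\,L\Big),\qquad N_C=O\Big(\sqrt{\tfrac{\kappa(a+b)}\epsilon}\,L\Big).
$$
The constants are absolute, and there is no factor $\log(1/\epsilon)$ or $\log\kappa$. In the worst case, (QR) therefore costs the same order as one approximate eigenvector. Separating the counts can save a polynomial factor: if $a=1$ and $b=\sqrt\epsilon$, then $N_B=O(\epsilon^{-1/4}L)$.

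2. We prove that all three counts are optimal, for constant $\delta$ and polynomially large $n$, among all adaptive randomized algorithms (Theorem 5).

3. We show that Theorem 9 of [1] is false as stated (Appendix A). In the exact eigenpair model of [1], we replace it by the error bound $a2^{-k}$ after $k+3$ eigenpairs (Theorem 1). This bound uses standard tools and is an ingredient of Theorem 3.

Several ideas are borrowed. Recovery uses the rank-one decomposition of Sturm and Zhang [10]. Our one-dimensional dual extends the parametric eigenvalue formulation of Rendl and Wolkowicz [11]. Random-start Chebyshev filtering [12] and polynomial preconditioning [13] are classical. The three-point search comes from Agarwal et al. [14]; see [15, 16] for sharper analyses of univariate search with inexact values. The lower bounds are reductions from Simchowitz, El Alaoui and Recht [17].

The main new step is Proposition 1. It shows that, in suitable dual coordinates, feasibility can be tested while charging each matrix only for the size of its own term.

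We write $v$ for the optimal value of (QR) and call $x\in\mathcal W$ *$\epsilon$-approximate* if $q(x)\le v+\epsilon$. The extreme generalized eigenvalues of $(M,C)$ are $\lambda_{\min}(M,C)$ and $\lambda_{\max}(M,C)$, and $M\bullet X={\rm tr}(MX)$. We set

$$
R=a+b,\qquad w=\min\{a,b\},\qquad L(\delta)=\log(2n/\delta),\qquad \varphi(\nu)=\min\{\alpha\nu,\nu\}.
$$

The function $\varphi$ is nondecreasing and 1-Lipschitz. Arithmetic is exact, failure probabilities lie in $(0,1)$, and all implied constants are absolute.

Section 2 treats recovery and exact eigenpairs. Section 3 reduces (QR) to maximizing a concave function of one variable, and Section 4 evaluates that function. The algorithm is in Section 5 and the lower bounds are in Section 6. Section 7 concludes.

## 2 Eigenpair solvability of (QR) with two-vector recovery

We first show that a mixture of two feasible points can be replaced by one feasible point at no loss.

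**Lemma 1 (after [10]).** Let $x_1,x_2\in\mathcal W$, $\theta\in[0,1]$ and $X=\theta x_1x_1^T+(1-\theta)x_2x_2^T$. By solving one scalar quadratic equation, one obtains $x\in\mathcal W$ with

$$
x^TBx=B\bullet X,\qquad x^TAx\le A\bullet X.
$$

*Proof.* Let $\rho=C\bullet X\in[\alpha,1]$. If $\rho=0$, then $X=0$ and we take $x=0$. Otherwise set $G=B-(B\bullet X/\rho)C$, $z_1=\sqrt\theta\,x_1$ and $z_2=\sqrt{1-\theta}\,x_2$. Then $z_1^TGz_1+z_2^TGz_2=0$.

If both terms vanish, let $\zeta=0$. If not, they have opposite signs, so $(z_1+\zeta z_2)^TG(z_1+\zeta z_2)=0$ has a real root $\zeta$. The vectors

$$
y_1=\frac{z_1+\zeta z_2}{\sqrt{1+\zeta^2}},\qquad y_2=\frac{z_2-\zeta z_1}{\sqrt{1+\zeta^2}}
$$

satisfy $X=y_1y_1^T+y_2y_2^T$ and $y_1^TGy_1=y_2^TGy_2=0$.

The number $A\bullet X/\rho$ is a weighted average of the quotients $y_i^TAy_i/y_i^TCy_i$ over the nonzero $y_i$. Choose the one with the smaller quotient and rescale it so that $x^TCx=\rho$. ∎

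For $\lambda>0$, define

$$
D(\lambda)=\min_{x\in\mathcal W}x^T(A-\lambda B)x-\frac1{4\lambda}
=\varphi\big(\lambda_{\min}(A-\lambda B,C)\big)-\frac1{4\lambda}.
$$

A minimizer $x(\lambda)$ is obtained by scaling a minimum generalized eigenvector. This is the subproblem of [1]. Since

$$
-\sqrt t=\sup_{\lambda>0}\Big\{-\lambda t-\frac1{4\lambda}\Big\}\qquad(t\ge0),\tag{1}
$$

we have $D(\lambda)\le v$.

If $B=0$, one eigenpair solves (QR). Otherwise let $b_0=\sqrt{\lambda_{\max}(B,C)}$ and start with

$$
\lambda_-=\frac1{2b_0},\qquad \lambda_+=\frac1{2b_0}+\frac{2a}{b_0^2}.
$$

A bisection step computes $x(\lambda)$ at the midpoint $\lambda$. It replaces $\lambda_-$ by $\lambda$ if $4\lambda^2x(\lambda)^TBx(\lambda)\le1$, and replaces $\lambda_+$ otherwise.

**Theorem 1 (Linear convergence in eigenpairs).** Let $B\neq0$. After $k$ bisection steps, applying Lemma 1 to $x(\lambda_-)$ and $x(\lambda_+)$ with an explicit weight gives an $a2^{-k}$-approximate solution. Moreover, for every $B\succeq0$,

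$$
v=\sup_{\lambda>0}D(\lambda).\tag{2}
$$

*Proof.* Identity (2) is immediate for $B=0$, so let $B\ne0$. Write $x_\pm=x(\lambda_\pm)$ and

$$
s_\pm=x_\pm^TAx_\pm,\qquad t_\pm=x_\pm^TBx_\pm,\qquad d_\pm=\frac1{4\lambda_\pm^2}-t_\pm .
$$

Initially $t_-\le b_0^2$, so $d_-\ge0$. Comparing $x_+$ with a $C$-normalized top eigenvector of $(B,C)$ gives $s_+-\lambda_+t_+\le a-\lambda_+b_0^2$. Hence $\lambda_+t_+\ge\lambda_+b_0^2-2a=b_0/2$. As $\lambda_+\ge1/(2b_0)$, this gives $d_+\le0$. Bisection preserves both signs, and $|d_\pm|\le b_0^2$ throughout.

Choose $\theta\in[0,1]$ with $\theta d_-+(1-\theta)d_+=0$. Then $\theta d_-\le\min\{\theta,1-\theta\}b_0^2\le b_0^2/2$. By concavity, for every $\lambda>0$,

$$
s_\pm-\lambda t_\pm-\frac1{4\lambda}\le D(\lambda_\pm)+d_\pm(\lambda-\lambda_\pm).
$$

Average these inequalities with weights $\theta$ and $1-\theta$, and take the supremum over $\lambda$. By (1), the point from Lemma 1 satisfies

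$$
v\le q(x)\le\max_\pm D(\lambda_\pm)+\theta d_-(\lambda_+-\lambda_-)\le\max_\pm D(\lambda_\pm)+a2^{-k}.
$$

Both claims follow from $D\le v$. ∎

## 3 One-dimensional concave reformulation of (QR)

The parameter $\lambda$ is poorly suited to counting products with $B$, because $\lambda B$ may be as large as $A$ even when $b\ll a$. We therefore change the dual coordinates.

For $x\ne0$ and $\tau\in\mathbb R$, put

$$
s_x=\frac{x^TAx}{x^TCx},\qquad t_x=\frac{x^TBx}{x^TCx},\qquad
\mu_x(\tau)=\frac{\tau-s_x+\sqrt{(\tau-s_x)^2+t_x}}2 .
$$

Let $\bar\mu(\tau)=\max_{x\ne0}\mu_x(\tau)$. For $|\tau|\le a$ we have $0\le\bar\mu(\tau)\le2a+b/2\le2R$. For $\mu>0$, define

$$
N(\tau,\mu)=A+(\mu-\tau)C-\frac{B}{4\mu}.
$$

The polynomial $\mu^2+(s_x-\tau)\mu-t_x/4$ has larger root $\mu_x(\tau)$, and its other root is nonpositive. Therefore

$$
x^TN(\tau,\mu)x<0\iff\mu<\mu_x(\tau).\tag{3}
$$

The function $F_\tau(\mu)=\varphi(\tau-\mu)-\mu$ is decreasing and 2-Lipschitz in $\mu$. Set

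$$
g_x(\tau)=F_\tau(\mu_x(\tau)),\qquad g(\tau)=\min_{x\ne0}g_x(\tau)=F_\tau(\bar\mu(\tau)).
$$

**Theorem 2 (Concave reformulation).** The functions $g_x$ and $g$ are concave and 1-Lipschitz. For every nonzero subspace $V\subseteq\mathbb R^n$,

$$
\min_{x\in\mathcal W\cap V}q(x)=\max_{|\tau|\le a}\ \min_{x\in V\setminus\{0\}}g_x(\tau).\tag{4}
$$

In particular, $v=\max_{|\tau|\le a}g(\tau)$.

*Proof.* The function $\mu_x$ is convex with slopes in $[0,1]$, and

$$
g_x(\tau)=\min_{\rho\in\{\alpha,1\}}\{\rho\tau-(1+\rho)\mu_x(\tau)\}.
$$

This proves concavity and the Lipschitz bound.

For $\tau>a\ge s_x$, the slope of $\mu_x$ is at least $1/2$, so $g_x$ is nonincreasing. For $\tau<-a$, that slope is at most $1/2$. Also $\tau-\mu_x(\tau)<0$ there, so $g_x(\tau)=\tau-2\mu_x(\tau)$ is nondecreasing. Hence $g$ attains its supremum on $[-a,a]$.

By (3) and the continuity of $F_\tau$,

$$
\sup_\tau g(\tau)=\sup\{F_\tau(\mu):\tau\in\mathbb R,\ \mu>0,\ N(\tau,\mu)\succeq0\}.
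$$

Substitute $\lambda=1/(4\mu)$ and $\nu=\tau-\mu$. The constraint becomes $\nu\le\lambda_{\min}(A-\lambda B,C)$, and the objective becomes $\varphi(\nu)-1/(4\lambda)$. By (2), the supremum equals $v$.

This proves (4) for $V=\mathbb R^n$. The restriction of (QR) to any $V$ is again an instance of (QR) with the same bounds $a,b$, which gives the general case. ∎

## 4 Matrix-vector evaluation of the concave objective

By (3), evaluating $g$ reduces to finding negative directions of $N(\tau,\mu)$. We prepare two lemmas, both based on the Chebyshev-type polynomials

$$
p_{-1}=-1,\qquad p_0=1,\qquad p_{j+1}(z)=(2-4z)p_j(z)-p_{j-1}(z).
$$

The addition formulas give

$$
\sin\theta\;p_j(\sin^2\theta)=\sin((2j+1)\theta),\qquad
\sinh\theta\;p_j(-\sinh^2\theta)=\sinh((2j+1)\theta).\tag{5}
$$

**Lemma 2 (Negative directions).** Let $M\preceq\Lambda I$ be symmetric, with $\Lambda>0$, and let $0<\xi\le1$. With $O(\xi^{-1/2}L(\delta))$ products with $M$, one can compute a random vector $x$ and the number $x^TMx$ with the following property. If $\lambda_{\min}(M)\le-\xi\Lambda$, then $x^TMx<0$ with probability at least $1-\delta$.

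*Proof.* Let $k\ge0$ be the least integer with

$$
\Theta:=\sinh^2\big((2k+1)\sqrt\xi/2\big)>8n/\delta^3.
$$

Then $k=O(\xi^{-1/2}L(\delta))$. Draw a standard Gaussian vector $\omega$ and put $x=p_k(M/\Lambda)\omega$.

By (5), $zp_k(z)^2\le1$ for all $z\le1$. Since $\operatorname{arsinh}\sqrt\xi\ge\sqrt\xi/2$, we also have $zp_k(z)^2\le-\Theta$ for $z\le-\xi$. Let $\omega_1$ be the coordinate of $\omega$ along a unit minimum eigenvector. If $\lambda_{\min}(M)\le-\xi\Lambda$, then

$$
x^TMx/\Lambda\le\|\omega\|^2-\Theta\omega_1^2 .
$$

Each of the events $\|\omega\|^2>2n/\delta$ and $|\omega_1|<\delta/2$ has probability at most $\delta/2$. Outside them, the right side is negative. ∎

**Lemma 3 (Polynomial preconditioning).** Let $0\prec e_-I\preceq E\preceq e_+I$ and $d=\lceil2\sqrt{e_+/e_-}\,\rceil$. The symmetric matrix

$$
S=\frac6{\pi\sqrt{e_+}}\sum_{j=0}^d\frac{p_j(E/e_+)}{2j+1}
$$

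satisfies $I\preceq SES\preceq4I$. A product with $S$ takes $d$ products with $E$.

*Proof.* Write an eigenvalue of $E$ as $e_+\sin^2\theta$, with $0<\theta\le\pi/2$. By (5), the corresponding eigenvalue of $SES$ is $(6\Sigma/\pi)^2$, where

$$
\Sigma=\sum_{j=0}^d\frac{\sin((2j+1)\theta)}{2j+1}.
$$

The infinite series is the Fourier series of a square wave and equals $\pi/4$. The identity

$$
2\sin\theta\,\sin((2j+1)\theta)=\cos(2j\theta)-\cos((2j+2)\theta)
$$

bounds every sum of consecutive numerators by $1/\sin\theta$ in absolute value. Summation by parts then gives

$$
|\Sigma-\pi/4|\le\frac1{(2d+3)\sin\theta}\le\frac14 .
$$

Thus $1\le6\Sigma/\pi\le2$. ∎

A congruence preserves negative directions exactly. So $S$ need only approximate $E^{-1/2}$ within a constant factor, and no logarithm of the accuracy appears.

For the rest of this section, assume

$$
I\preceq C\preceq4I.\tag{6}
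$$

Lemma 3 will reduce the general case to this one.

We say that a procedure has *cost* $O(T)$ if it uses $O(\sqrt a\,T)$ products with $A$, $O(\sqrt b\,T)$ with $B$, and $O(\sqrt R\,T)$ with $C$. No additive constant is hidden in these counts. For example, when $\sqrt b\,T$ is sufficiently small, the procedure does not use $B$ at all.

**Proposition 1 (Feasibility test).** Let $|\tau|\le a$, $0<\mu\le2R$ and $0<\eta\le R$. There is a procedure of cost $O(\eta^{-1/2}L(\delta))$ that returns either "none" or a vector $x\neq0$ with $\mu_x(\tau)>\mu$. If $\bar\mu(\tau)\ge\mu+\eta$, it returns a vector with probability at least $1-\delta$.

*Proof.* Call $B$ the *minor* matrix if $b\le a$, and call $A$ the minor matrix otherwise. Write $N=N(\tau,\mu)$ and define

$$
P=\begin{cases}A+(\mu-\tau)C,&b\le a,\\[2pt](a+\mu-\tau)C-B/(4\mu),&a<b.\end{cases}
$$

Products with $P$ do not involve the minor matrix, and

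$$
N\preceq P\preceq4RC\preceq16RI.
$$

The procedure returns $x$ only after verifying $x^TPx<0$ or $x^TNx<0$. By (3), every returned vector satisfies $\mu_x(\tau)>\mu$.

Suppose that $\sigma:=\bar\mu(\tau)\ge\mu+\eta$. Choose $z$ with $\mu_z(\tau)=\sigma$ and $z^TCz=1$. By (6), $\|z\|\le1$. Set $y=\sqrt{t_z}/(2\sigma)$. From $s_z-\tau+\sigma=t_z/(4\sigma)$ we obtain

$$
z^TNz=-(\sigma-\mu)\Big(1+\frac{t_z}{4\mu\sigma}\Big)\le-\eta(1+y^2),\tag{7}
$$

and

$$
z^TPz=\begin{cases}t_z/(4\sigma)-(\sigma-\mu)\le wy/2-\eta,&b\le a,\\[2pt] z^TNz+a-s_z\le2w-\eta,&a<b.\end{cases}\tag{8}
$$

*Case 1: $\eta\ge4w$.* Apply Lemma 2 to $P$ with $\Lambda=16R$ and $\xi=\eta/(32R)$.

If $b\le a$, then $y\le w/(2\eta)\le1/8$. So both lines of (8) give $z^TPz\le-\eta/2$, whence $\lambda_{\min}(P)\le-\eta/2$. The call therefore succeeds with probability at least $1-\delta$. It uses $O(\sqrt{R/\eta}\,L(\delta))$ products with $P$ and none with the minor matrix.

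*Case 2: $\eta<4w$.* We use two steps.

- Apply Lemma 2 to $P$ with $\Lambda=16R$ and $\xi=w/(16R)$. Return the resulting vector if it is a negative direction of $P$.
- Otherwise let $S$ be the matrix of Lemma 3 for $E=P+2wI$, $e_-=w$ and $e_+=17R$. Apply Lemma 2 to $SNS$ with $\Lambda=4$ and $\xi=\eta/(16w)$. If this gives a negative direction $x'$, return $Sx'$. If not, return "none".

Both steps evaluate polynomials of prescribed degrees. They are well defined, with the same bound on products, whether or not the spectral bounds on $E$ hold.

If $\lambda_{\min}(P)\le-w$, the first step succeeds with probability at least $1-\delta$. Otherwise $wI\preceq E\preceq17RI$. Then $S$ is invertible and $SNS\preceq SES\preceq4I$. For $z'=S^{-1}z$, Lemma 3 and (8) give

$$
\|z'\|^2\le z^TEz\le w\max\{y/2,2\}+2w\le4w(1+y^2).
$$

Dividing (7) by this bound cancels the possibly large factor $1+y^2$:

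$$
\lambda_{\min}(SNS)\le\frac{z^TNz}{\|z'\|^2}\le-\frac\eta{4w}.
$$

So the second step succeeds with probability at least $1-\delta$.

The first step uses $O(\sqrt{R/w}\,L(\delta))=O(\sqrt{R/\eta}\,L(\delta))$ products with $P$. The second uses $O(\sqrt{w/\eta}\,L(\delta))$ products with $SNS$. Each of these takes one product with $N$ and $O(\sqrt{R/w})$ with $P$.

In both cases the minor matrix is used $O(\sqrt{w/\eta}\,L(\delta))$ times, and the other two matrices $O(\sqrt{R/\eta}\,L(\delta))$ times. Since $R\le2\max\{a,b\}$, this is the claimed cost. ∎

**Corollary 1 (Evaluation of $g$).** For $|\tau|\le a$ and $0<\eta\le R$, there is a procedure ${\rm Eval}(\tau,\eta,\delta)$ of cost $O(\eta^{-1/2}L(\delta))$. It returns $x\ne0$ and $u\in\mathbb R$ such that, with probability at least $1-\delta$,

$$
g(\tau)\le g_x(\tau)\le u\le g(\tau)+\eta.\tag{9}
$$

*Proof.* Start with $m=0$, $h=2R$ and any $x\ne0$. While $h>\eta/2$, run Proposition 1 at $\mu=m+h/3$ with accuracy $h/3$. If it returns a vector, store that vector as $x$ and increase $m$ by $h/3$. In either case, replace $h$ by $2h/3$.

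We always have $m+h\le2R$, so the calls are admissible. If no test fails, they preserve

$$
m\le\mu_x(\tau)\le\bar\mu(\tau)\le m+h.
$$

At termination, $u=F_\tau(m)$ satisfies (9), because $F_\tau$ is decreasing and 2-Lipschitz.

The number of tests is known in advance. Number them $i=1,2,\dots$ from last to first, and give test $i$ failure probability $2^{-i}\delta$. Its accuracy parameter is at least $(\eta/6)(3/2)^{i-1}$. The total cost is

$$
O\Big(\eta^{-1/2}\sum_{i\ge1}(2/3)^{i/2}\big(L(\delta)+i\big)\Big)=O(\eta^{-1/2}L(\delta)).\qquad∎
$$

## 5 Multilevel Chebyshev search (MCS) algorithm for globally solving (QR)

Evaluating $g$ at full accuracy throughout a search would add a factor $\log(1/\epsilon)$. Following the three-point scheme of [14], we refine the evaluations only until part of the interval can be discarded.

Fix $0<\epsilon\le R$ and put

$$
\eta_j=4^j\epsilon/8,\qquad\delta_j=2^{-j}\delta/324 .
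$$

Let $J\ge0$ be the least integer with $\eta_J\ge a/4$. Then $\eta_J\le R$.

**Algorithm 1 (MCS).**

1. Form $S$ from Lemma 3 with $E=C$ and $e_\pm=c_\pm$. Work implicitly with $(SAS,SBS,SCS)$ in place of $(A,B,C)$, and multiply the output by $S$. Set $[l,r]=[-a,a]$ and $x_l=x_r=0$.
2. Start a *round* with $\tau_i=l+i(r-l)/4$, $i=1,2,3$. For the *levels* $j=J,J-1,\dots,0$:
   - Compute $(x_i,u_i)={\rm Eval}(\tau_i,\eta_j,\delta_j)$ for $i=1,2,3$, with fresh randomness.
   - If $u_1\le u_2-2\eta_j$, make a *left cut*: set $l=\tau_1$, $x_l=x_1$, and start a new round.
   - Otherwise, if $u_3\le u_2-2\eta_j$, make a *right cut*: set $r=\tau_3$, $x_r=x_3$, and start a new round.
3. When a round finishes level $0$ without a cut, let $V={\rm span}\{x_l,x_2,x_r\}$. Use Section 2 to return an $\eta_0$-approximate solution of (QR) restricted to $V$.

As a safeguard, if some level $j$ is about to be visited more than $27(j+1)$ times, stop and return any feasible point.

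The substitution in Step 1 is invertible. It preserves $v$ and the bounds $a,b$, and it ensures (6). Step 3 needs at most three products with each transformed matrix, followed by eigenproblems of order at most three.

Write $\Delta(\tau)=v-g(\tau)$, and fix a maximizer $\tau^*\in[-a,a]$ of $g$. The function $\Delta$ is convex, $\Delta(\tau^*)=0$, and $0\le\Delta\le2a$ on $[-a,a]$. The next two lemmas assume that every evaluation made so far satisfies (9).

**Lemma 4 (Effect of one level).** The interval $[l,r]$ always contains $\tau^*$, and the following hold at level $j$.

(i) After a left cut, $\Delta(l)\ge\eta_j$ and $g_{x_l}<v$ on $(-\infty,l]$. The symmetric statement holds after a right cut.

(ii) If no cut is made, then $g_{x_2}\le v+7\eta_j$ on $[l,r]$, and $\Delta(\tau_1),\Delta(\tau_3)\le9\eta_j$.

*Proof.* At a left cut, (9) gives

$$
g(\tau_1)\le g_{x_1}(\tau_1)\le u_2-2\eta_j\le g(\tau_2)-\eta_j\le v-\eta_j .
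$$

In particular, $g_{x_1}(\tau_1)<g(\tau_2)\le g_{x_1}(\tau_2)$. By concavity, $g_{x_1}\le g_{x_1}(\tau_1)<v$ on $(-\infty,\tau_1]$. This proves (i). As $g\le g_{x_1}$, the cut does not remove $\tau^*$. Right cuts are symmetric.

If no cut is made, then

$$
g_{x_2}(\tau_i)\ge g(\tau_i)\ge u_i-\eta_j>u_2-3\eta_j\qquad(i=1,3).\tag{10}
$$

Every $\tau\in[l,r]$ equals $\tau_2+\theta(\tau_2-\tau_i)$ for some $i\in\{1,3\}$ and $\theta\in[0,2]$. Concavity gives

$$
g_{x_2}(\tau)\le(1+\theta)g_{x_2}(\tau_2)-\theta g_{x_2}(\tau_i)\le u_2+6\eta_j\le v+7\eta_j .
$$

Taking $\tau=\tau^*$ shows that $v\le u_2+6\eta_j$. With (10), this yields $\Delta(\tau_i)\le9\eta_j$. ∎

**Lemma 5 (Number of cuts).** At most 26 cuts occur at each level, and the safeguard is not triggered.

*Proof.* An endpoint created by a cut at level $j$ satisfies

$$
\eta_j\le\Delta\le36\eta_j.\tag{11}
$$

The lower bound is Lemma 4(i). For $j<J$, the same round passed level $j+1$ without a cut, so Lemma 4(ii) gives the upper bound. For $j=J$, use $\Delta\le2a\le8\eta_J$.

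Consider a left cut, at any level, from $l$ to $l'=l+(r-l)/4$. Since $l'<\tau^*\le r$, we have $\tau^*-l'\le\frac34(\tau^*-l)$. Convexity gives

$$
\Delta(l')\le\tfrac34\Delta(l).
$$

As $(4/3)^{13}>36$, at most 13 left endpoints satisfy (11) for a given $j$. The same holds on the right.

A completed round that visited level $j$ and made a cut did so at one of the levels $0,\dots,j$. Including the current round, level $j$ is therefore visited at most $26(j+1)+1\le27(j+1)$ times. ∎

**Theorem 3 (Complexity of MCS).** Under Assumption 1, let $0<\epsilon\le a+b$. Algorithm 1 always returns a point $x\in\mathcal W$, and $q(x)\le v+\epsilon$ with probability at least $1-\delta$. In every run, its numbers of products with the original matrices satisfy

$$
N_A=O\Big(1+\sqrt{\frac a\epsilon}\,\log\frac{2n}\delta\Big),\qquad
N_B=O\Big(1+\sqrt{\frac b\epsilon}\,\log\frac{2n}\delta\Big),
$$

$$
N_C=O\Big(\sqrt{\frac{\kappa(a+b)}\epsilon}\,\log\frac{2n}\delta\Big).
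$$

*Proof.* The safeguard allows at most $81(j+1)$ evaluations at level $j$. So the algorithm terminates, and its output is feasible by construction.

Conditionally on the past, an evaluation at level $j$ violates (9) with probability at most $\delta_j$. The probability of any violation is thus at most

$$
\sum_{j\ge0}81(j+1)\delta_j=\delta .
$$

Suppose there is no violation. By Lemma 5, the algorithm reaches Step 3. Lemma 4 then gives:

- $g_{x_l}<v$ on $[-a,l)$, if this set is nonempty;
- $g_{x_r}<v$ on $(r,a]$, if this set is nonempty;
- $g_{x_2}\le v+7\eta_0$ on $[l,r]$.

By (4), the minimum of $q$ on $\mathcal W\cap V$ is at most $v+7\eta_0$. The output therefore has value at most $v+8\eta_0=v+\epsilon$.

By Corollary 1, the evaluations in any run have total cost

$$
O\Big(\sum_{j\ge0}(j+1)\eta_j^{-1/2}L(\delta_j)\Big)
=O\Big(\epsilon^{-1/2}\sum_{j\ge0}(j+1)2^{-j}\big(L(\delta)+j+1\big)\Big)
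=O(\epsilon^{-1/2}L(\delta)).
$$

Producing the output adds $O(1)$ products with the transformed matrices. Finally, a product with $SAS$, $SBS$ or $SCS$ takes one product with the corresponding original matrix and $O(\sqrt\kappa)$ further products with $C$. The three bounds follow. ∎

All large computations are three-term recurrences, nested at most three deep. The algorithm stores $O(1)$ vectors of length $n$. Apart from the small eigenproblems of Step 3, it spends $O(n)$ additional operations per product.

## 6 Optimality of the MCS algorithm

We now allow an algorithm to choose its products adaptively and at random, with unlimited computation between them. We use two known results.

**Theorem 4 (Simchowitz–El Alaoui–Recht [17, Main Theorem, $r=1$]).** There are absolute constants $c_1,c_2>0$ with the following property. For $0<\gamma\le1/2$ and $n$ at least a fixed polynomial in $1/\gamma$, there is a distribution of symmetric $n\times n$ matrices $M$ on which every algorithm using at most $c_1\gamma^{-1/2}\log n$ products finds a unit vector $u$ with

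$$
u^T(M^2)^{1/2}u\ge(1-\gamma/12)\|M\|
$$

with probability at most $\exp(-n^{c_2})$.

A product with $H=M^2$ takes two products with $M$, and $u^T(M^2)^{1/2}u\ge u^THu/\|M\|$. Hence there is an absolute constant $K$ such that, for $0<\xi\le1/24$ and $n\ge\xi^{-K}$, finding a unit vector with

$$
u^THu\ge(1-\xi)\lambda_{\max}(H)\tag{12}
$$

with probability at least $1/2$ for every $H\succeq0$ requires $\Omega(\xi^{-1/2}\log n)$ products.

The second result is due to Kuczyński and Woźniakowski [12]. For $H\succeq0$, $n\ge2$ and $0<\zeta<1$, randomly started Lanczos uses $O(\zeta^{-1/2}\log n)$ products and returns a number in $[(1-\zeta)\lambda_{\max}(H),\lambda_{\max}(H)]$ with probability at least $5/6$.

**Theorem 5 (Matching lower bounds).** There are absolute constants $c_0,K>0$ for which the following holds. Let $a,b>0$, $\kappa\ge2$, $\alpha\in[0,1]$,

$$
0<\epsilon\le c_0\min\{a,b\},\qquad n\ge\big(\kappa(a+b)/\epsilon\big)^K .
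$$

Suppose an algorithm returns an $\epsilon$-approximate solution with probability at least $2/3$ on every instance satisfying Assumption 1 with these $a,b$ and with $c_-=1$, $c_+=\kappa$. Then its worst-case numbers of products satisfy

$$
N_A=\Omega\Big(\sqrt{\frac a\epsilon}\log n\Big),\qquad
N_B=\Omega\Big(\sqrt{\frac b\epsilon}\log n\Big),\qquad
N_C=\Omega\Big(\sqrt{\frac{\kappa(a+b)}\epsilon}\log n\Big).
$$

Each bound holds even if the other two matrices are given explicitly.

*Proof.* Given a nonzero $H\succeq0$, we use the algorithm to solve (12). Take $\zeta=1/2$ for the first two bounds and $\zeta=1/\kappa$ for the third. After running Lanczos and rescaling $H$, with probability at least $5/6$ we have

$$
\tfrac12\le1-\zeta\le h:=\lambda_{\max}(H)\le1 .
$$

On this event, each instance below satisfies Assumption 1. Each also has $v<-\epsilon$ when $c_0$ is small, so an $\epsilon$-approximate solution $x$ is nonzero. Put $u=x/\|x\|$.

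*Case 1: products with $A$.* Take $(A,B,C)=(-aH,b^2I,I)$. Then $v=-ah-b$ and $\|x\|\le1$, so

$$
\epsilon\ge q(x)-v\ge a(h-u^THu).
$$

Thus (12) holds with $\xi=2\epsilon/a$.

*Case 2: products with $B$.* Take $(A,B,C)=(0,b^2H,I)$. Then

$$
\epsilon\ge b\big(\sqrt h-\sqrt{u^THu}\big)\ge\tfrac b2(h-u^THu).
$$

Thus (12) holds with $\xi=4\epsilon/b$.

*Case 3: products with $C$.* Take $(A,B,C)=(-aI,\ b^2I,\ \kappa I-(\kappa-1)H)$. Then $I\preceq C\preceq\kappa I$ and $d:=\lambda_{\min}(C)\in[1,2]$. The optimal value is $-a/d-b/\sqrt d$.

Let $\rho=d/(u^TCu)\in(0,1]$. Feasibility gives $\|x\|^2\le\rho/d$, so

$$
\epsilon\ge\frac{a(1-\rho)}d+\frac{b(1-\sqrt\rho)}{\sqrt d}\ge\frac{R(1-\rho)}4 .
$$

For small $c_0$, this forces $\rho\ge1/2$. Therefore

$$
(\kappa-1)(h-u^THu)=u^TCu-d=\frac{d(1-\rho)}\rho\le\frac{16\epsilon}R .
$$

Thus (12) holds with $\xi=64\epsilon/(\kappa R)$.

In each case only the matrix being counted depends on $H$, and a product with it takes one product with $H$. We stop the simulation if it exceeds the algorithm's worst-case count, which can happen only if the rescaling failed. The reduction succeeds with probability at least $\frac56\cdot\frac23>\frac12$.

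For small $c_0$ we have $\xi\le1/24$ and $n\ge\xi^{-K}$, so the reduction needs $\Omega(\xi^{-1/2}\log n)$ products. The rescaling accounts for only $O(\sqrt{c_0}\,\xi^{-1/2}\log n)$ of them. Taking $c_0$ sufficiently small proves the three bounds. ∎

Some lower bound on the dimension is necessary, since $n$ products reveal a matrix completely.

## 7 Conclusion

Theorems 3 and 5 determine the randomized matrix-vector complexity of (QR) in large dimension, up to absolute constants and separately for $A$, $B$ and $C$. One algorithm attains all three bounds, so there is no trade-off among them. It needs no eigenvalue gap, no definiteness of $B$ and no factorization of $C$, and it recovers a feasible solution from three vectors.

The analysis assumes exact arithmetic, and we report no numerical experiments. Finite-precision behaviour and the optimal dependence on an eigenvalue gap remain to be studied.

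## Appendix A. The recovery-free guarantee for IMGE

With diminishing steps, IMGE starts from a feasible $x_0$, sets $t_1=x_0^TBx_0$, and iterates

$$
\hat x_k=x\Big(\frac1{2\sqrt{t_k}}\Big),\qquad
t_{k+1}=\frac k{k+2}\,t_k+\frac2{k+2}\,\hat x_k^TB\hat x_k .
$$

Theorem 9 of [1] asserts that $q(\hat x_k)\le v+\Gamma/\sqrt{k+2}$. Here $\Gamma$ is an explicit continuous function of $\alpha$, $\beta$ and the extreme eigenvalues of $(A,C)$ and $(B,C)$.

**Proposition 2.** There is an instance with $n=3$, $B\succ0$ and $\alpha>0$ on which every matrix encountered by IMGE has simple eigenvalues, yet $q(\hat x_k)\ge v+1/4$ for all $k$. The asserted bound also fails on an instance where $A-\lambda B$ has simple eigenvalues for every real $\lambda$.

*Proof.* Take

$$
A={\rm diag}(-2,0,0),\quad B={\rm diag}(1,9,1),\quad C=I,\quad\alpha=\tfrac12,\quad\beta=1,\quad x_0=2^{-1/4}e_1 .
$$

For $\lambda>0$, the eigenvalues of $A-\lambda B$ are $-2-\lambda$, $-9\lambda$ and $-\lambda$. They are distinct unless $\lambda=1/4$, which corresponds to $t_k=4$.

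If $t_k\ne4$, then $\hat x_k\in\{\pm e_1,\pm e_2\}$ and $\hat x_k^TB\hat x_k\in\{1,9\}$. Since $t_1=1/\sqrt2$ is irrational, induction shows that every $t_k$ is irrational. Hence $q(\hat x_k)=-3$ for all $k$. However, the feasible point $(\sqrt{5/8},\sqrt{3/8},0)^T$ has value $-13/4$.

For the second claim, add $\zeta\in(0,1]$ to the entries $(1,2),(2,1),(2,3),(3,2)$ of $A$. Every $A-\lambda B$ is now an irreducible symmetric tridiagonal matrix, so its eigenvalues are simple.

The constant $\Gamma$ is bounded for $0\le\zeta\le1$. Fix $k$ such that $\Gamma/\sqrt{k+2}<1/5$ on this whole range. At $\zeta=0$, the first $k$ subproblems have simple, negative minimum eigenvalues. Their solutions therefore depend continuously on $\zeta$ near $0$, up to sign. The value $v$ is also continuous in $\zeta$. Hence $q(\hat x_k)-v>1/5$ for all sufficiently small $\zeta>0$. ∎

The failure comes from a sign in the proof of Theorem 8 of [1]. For $f(s,t)=s-\sqrt t$ and $d(s,t)=s-t/(2\sqrt{t^*})$, the correct identity is

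$$
f(s,t)-f(s^*,t^*)=d(s,t)-d(s^*,t^*)+\frac{(\sqrt t-\sqrt{t^*})^2}{2\sqrt{t^*}}.
$$

In [1] the last term is subtracted. In the diagonal example, $t^*=4$, and this term equals $1/4$ at both $t=1$ and $t=9$.
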